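# A sharp batch-size threshold for one-round subgroup analysis with heavy-tailed errors and high-dimensional Gaussian covariates

Claude

*Autonomous unpublished manuscript*

Large-scale subgroup analysis is often carried out by fitting batches separately and merging the fits once. We ask how large the batches must be for any such procedure to count the subgroups. Consider $n$ subjects with latent, well-separated intercepts, $p$ standard Gaussian covariates, and errors of bounded variance. The coefficient vector is $q$-sparse with squared norm at most $R$. Suppose that $q$ and $R$ are $p^{o(1)}$, that $\log n\ll\min(R,q\log p)$, and that there are at least $p^{1+\delta}$ batches of size at most $p$. We prove that the critical batch size is $2q\log p/\log\log n$, including the constant, for every message length between $2q\log_2p$ and $p^{1-\delta}$ bits. Below this size, homogeneity cannot be tested in the worst case, even by an analyst who is told the coefficients. One subject per batch suffices if a second round is allowed or if the errors have uniformly exponential tails. When sparsity and message length are small fractions of $p$, and the batch size is a small multiple of $p/\log p$, one round needs exponentially many subjects in $p$ while two rounds need polynomially many.

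**KEYWORDS**
communication constraints, divide-and-conquer, heavy tails, sparse regression, subgroup analysis

## 1 | INTRODUCTION

A population may contain subgroups that become visible only after adjustment for covariates. Ma and Huang modeled this situation with subject-specific intercepts and estimated them by concave pairwise fusion.[1] Zhang et al developed a median regression version, together with a divide-and-conquer scheme for large samples.[2] Cheng et al treated general robust losses and high-dimensional covariates.[3] They found that divide-and-conquer often returned the wrong number of subgroups, and suspected insufficient communication between batches. This leaves open whether a better merging rule would remove the difficulty, and how large the batches would have to be.

Theory for distributed sparse regression has concentrated on the coefficients. Examples are the procedures of Lee et al and of Fonseca and Nadler,[4,5] and the lower bounds of Braverman et al.[6] The number of subgroups is a feature of the residual distribution, and it behaves differently. In our setting the coefficients can be estimated in one round while the subgroups remain undetectable.

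Another literature studies the value of interaction. Kasiviswanathan et al obtained an exponential gap between one and two rounds of statistical queries for a purpose-built parity problem.[7] The closest work is that of Dagan and Feldman, who proved one-round lower bounds for linear classification and convex learning.[8] Their bounds are exponential in a fractional power of the dimension and use specially constructed covariate distributions. For sparse and block-sparse mean estimation, Acharya et al found logarithmic and polynomial gaps.[9] These results concern one observation per machine, so they do not determine when local data can substitute for interaction.

In this article, we determine that point for subgroup analysis with standard Gaussian covariates. First, in the sparse, many-batch regime of Theorem 1, we identify the critical batch size with its constant. The lower bound covers arbitrary local computations and messages of up to $p^{1-\delta}$ bits. Second, in the same regime, the obstruction disappears with a second round, with exponential tails, or with covariate signal $R=o(\log n)$. Third, under linear sparsity, we obtain a gap between $e^{cp}$ and polynomially many subjects. It holds with messages of length proportional to $p$ and batches of size proportional to $p/\log p$, for small proportionality constants.

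Several ideas are borrowed. High-frequency perturbations are standard in deconvolution,[10] and our kernel follows Ingham.[11] We bound Fourier coefficients of messages in the manner of Gavinsky et al,[12] using Bonami's tensorization argument.[13] The constant 2 has the same origin as in the all-or-nothing theorem of Reeves et al.[14] The light-tailed protocol uses denoised moments, as in Wu and Yang.[15] The main new step shows that a batch's uncertainty about a small fraction of the active covariates is enough to remove the subgroup signal from every short message.

## 2 | METHODS

Consider independent, identically distributed subjects satisfying

$$y_i=\mu_i+x_i^T\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $x_i\sim N(0,I_p)$, $\mu_i$ and $\varepsilon_i$ are mutually independent. This is the sampling scheme in the simulations of Cheng et al.[3] Let $\nu$ be the law of the residual $e_i=\mu_i+\varepsilon_i$, and let $\varphi_\nu$ be its characteristic function. The bounds below are known, and $A,\Delta,\pi_0$ are fixed.

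**A1.** $\|\beta\|_0\le q$, $\|\beta\|^2\le R$ with $R\ge1$, and $\int u^2\,d\nu\le A^2$.

**A2.** The intercept takes $K$ values that are pairwise at least $\Delta$ apart, each with probability at least $\pi_0$. Moreover, $P(|\varepsilon_i|>\Delta/8)\le\pi_0/4$.

The subjects are stored in $M$ batches of size $m$, so $n=Mm$. In a *one-round protocol*, each batch sends a center at most $B$ bits, computed from its own data and from shared or private randomness. In a *two-round protocol*, the center then makes a broadcast and receives a second message from each batch.

A protocol is *consistent* if it returns $\hat\nu$ and $\hat K$ with two properties. The Prokhorov distance between $\hat\nu$ and $\nu$ tends to zero in probability, uniformly under A1. In addition, $P(\hat K=K)\to1$ uniformly under A1 and A2.

### 2.1 | Computation

For an integer $L$, let $[u]_L$ be the multiple of $1/L$ in $[-L,L]$ nearest to $u$. It takes $O(\log L)$ bits, and

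$$|[u]_L-u|\le(1+u^2)/L. \tag{2}$$

Put $J=\lfloor M/(2p)\rfloor$. Assign $J$ *pilot* batches to each coordinate. The remaining batches, at least $M/2$ in number, are the *main* batches.

**Pilot step.** A batch assigned to coordinate $l$ takes one subject and clips $yx_l$ to $[-J^{1/4},J^{1/4}]$. It sends a random sign whose mean is the clipped value divided by $J^{1/4}$. The center averages the signs for each coordinate, multiplies by $J^{1/4}$, and keeps the $q$ entries of largest magnitude. Call the result $\tilde\beta$.

**Protocol I (one round).** Let $\mathcal N$ be a 1-net of the coefficient set in A1, contained in that set, with $|\mathcal N|\le(3p\sqrt R)^q$. Main batch $j$ uses its first $m-1$ subjects to compute

$$\hat b_j\in\arg\min_{b\in\mathcal N}\ell(b),\qquad \ell(b)=\sum_{i=1}^{m-1}\log\{1+(y_i-x_i^Tb)^2\}.$$

It sends $\hat b_j$ and $[u_j]_n$, where $u_j=y_m-x_m^T\hat b_j$. These messages are sent at the same time as the pilot messages. The center sets

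$$D^2=\frac{\log n}{\log\log n},\qquad w_j=\|\hat b_j-\tilde\beta\|,\qquad \mathcal G=\{j:w_j\le D+1\},$$

and computes

$$\hat\varphi(t)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\exp\{\mathrm it[u_j]_n+t^2w_j^2/2\}, \tag{3}$$

with $\hat\varphi=1$ if $\mathcal G$ is empty.

**Protocol II (two rounds).** After the pilot step, the center broadcasts $\bar\beta=[\tilde\beta]_p$, rounded entrywise, using $O(q\log p)$ bits. Each main batch returns $[y-x^T\bar\beta]_p$ for one subject. Let $\hat\varphi$ be the empirical characteristic function of these values.

### 2.2 | Selection of the number of subgroups

Let $\mathcal F$ be the set of laws allowed by A1, and define

$$d(\varphi,\varphi')=\int\min\{1,|\varphi(t)-\varphi'(t)|\}e^{-|t|}\,dt.$$

Choose $\hat\nu$ from a countable dense subset of $\mathcal F$ to minimize $d(\hat\varphi,\varphi_{\hat\nu})$ to within $1/n$. Let $\hat K$ be the largest number of points $u$, pairwise at least $\Delta$ apart, that satisfy

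$$\hat\nu([u-\Delta/4,u+\Delta/4])\ge\pi_0/2. \tag{4}$$

## 3 | ASYMPTOTIC PROPERTIES

Limits are taken as $p\to\infty$. The first two theorems concern the following regime, where $\delta\in(0,1)$ is fixed.

**A3.** $q=p^{o(1)}$, $R=p^{o(1)}$, $m\le p$, $M\ge p^{1+\delta}$, $\log n=o(q\log p)$, and $B\ge2q\log_2p$.

An example is $M=p^2$ and $q=R=\lceil\log^2p\rceil$. The lower bounds use two fixed residual densities, which do not depend on $n$ or $p$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

**Proposition 1.** *Let $\Pi$ be a symmetric law with $K\ge2$ support points, and let $\sigma>0$ and $\omega,\kappa\in(0,1)$. There are symmetric unimodal densities $H_0,H_1$, bounded by $C\exp(-c|u|^\kappa)$, and a number $a>0$ with the following property. If $g_j=(1-\omega)\phi_\sigma+\omega H_j$, then*

$$f_0=g_0\qquad\text{and}\qquad f_1=\Pi*g_1$$

*have the same characteristic function on $[-a,a]$. The difference of their characteristic functions is integrable.*

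Thus $f_0$ describes one group and $f_1$ describes $K$ groups. Both have contaminated normal errors with all moments finite. The contamination can be arbitrarily small and the separation arbitrarily large. In particular, both satisfy A1 and A2 if $\Pi$ meets the requirements of A2, $\sigma$ and $\omega$ are small, and $A$ is large.

**Theorem 1.** *Assume A3, fix $\epsilon_0\in(0,1)$, and put*

$$m_*=\frac{2q\log p}{\log\log n}.$$

*(a) If $m\ge(1+\epsilon_0)m_*$, then Protocol I is consistent.*

*(b) Suppose that $m\le(1-\epsilon_0)m_*$, $B\le p^{1-\delta}$ and $R/\log n\to\infty$. Fix a pair from Proposition 1. For every one-round protocol and every test of $f_0$ against $f_1$, there is a $\beta$ allowed by A1 at which the two error probabilities sum to at least $1-o(1)$. This holds even if $\beta$ is revealed to the center.*

*In particular, under the conditions of (b), no one-round protocol estimates $K$ consistently over A1 and A2, provided that $\pi_0\le1/2$ and $A$ is large enough in terms of $\Delta$ and $\pi_0$.*

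Part (a) is proved in Appendix A. Proposition 1 and part (b) are proved in Appendix B. Part (b) covers every way of merging batch-level fusion fits, as long as each fit is reported with $O(\log p)$ bits per number and at most $p^{1-2\delta}$ nonzero coefficients.

The threshold can be read as follows. The center can remove Gaussian noise from the residuals when its variance is well below $\log n$. The hardest coefficient vectors therefore have squared norm of order $\log n$. At that strength each subject supplies about $\frac12\log\log n$ nats about the support, and the support has entropy about $q\log p$.

**Theorem 2.** *Assume A3 and let $m\ge1$ be arbitrary. The pilot step estimates $\beta$ consistently in Euclidean norm with one bit per batch. Moreover:*

*(a) Protocol II is consistent.*

*(b) A consistent one-round protocol exists if $R=o(\log n)$.*

*(c) A consistent one-round protocol exists if $\nu$ is also required to satisfy $\int e^{|u|/A}\,d\nu\le2$.*

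The proof is in Appendix A. Since Proposition 1 allows every $\kappa<1$, part (c) shows that the tail exponent $\kappa=1$ is the boundary. The last theorem does not assume A3.

**Theorem 3.** *(a) Fix a pair from Proposition 1. There are $c,C>0$, depending only on the pair, for which the following holds. Suppose that*

$$2\le q\le cp,\qquad B\le cp,\qquad m\le cq/\log q.$$

*For every one-round protocol and every test of $f_0$ against $f_1$, there is a $\beta\in\{0,1\}^p$ with $q$ nonzero entries at which the error probabilities sum to at least $1-Cne^{-cq}$. This holds even if $\beta$ is revealed to the center.*

*(b) If $q,R\le p$ and $M\ge p^8$, then Protocol II is consistent with $m=1$ and messages of $O(\log p)$ bits.*

Parts (a) and (b) are proved in Appendices B and A, respectively. Taking $q=R=\lfloor cp\rfloor$ gives the exponential gap.

## 4 | DISCUSSION

The results give a precise sense in which Cheng et al were right to be concerned about communication.[3] With small batches, strong sparse covariate effects and heavy tails, no merging rule can compensate for the absence of feedback. The center learns $\beta$, but only after the batches have discarded the data needed to use it. Returning the estimate once and collecting residuals is enough.

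The results have several limits. They assume standard Gaussian covariates. The lower bounds use constructed error densities and say nothing about a prescribed law such as $t(5)$. They also exclude messages long enough to carry a full rounded covariate vector. Protocol I uses exhaustive search, and we do not know whether a polynomial-time protocol attains $m_*$. Finally, the threshold is asymptotic and $\log\log n$ grows very slowly. We have run no numerical study and do not claim to explain the particular finite-sample failures reported by Cheng et al.

## SUPPORTING INFORMATION

The letters $c,C$ denote positive constants that depend only on fixed quantities and may change from line to line.

### APPENDIX A | PROOFS OF THE UPPER BOUNDS

All convergence statements in this appendix are uniform over the parameter class.

**Lemma A1.** *If $\hat\varphi(t)-\varphi_\nu(t)\to0$ in probability for every fixed $t$, then the estimators of Section 2.2 are consistent.*

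*Proof.* Dominated convergence gives $E\,d(\hat\varphi,\varphi_\nu)\to0$, and

$$d(\varphi_{\hat\nu},\varphi_\nu)\le2d(\hat\varphi,\varphi_\nu)+1/n.$$

The set $\mathcal F$ is weakly compact, and $d$ induces a weakly continuous metric on it. This metric is therefore uniformly equivalent to the Prokhorov metric, which proves consistency of $\hat\nu$.

Assume A2, and suppose that the Prokhorov distance is less than $\min(\Delta/8,\pi_0/4)$. Each intercept value $\alpha$ has $\nu([\alpha-\Delta/8,\alpha+\Delta/8])\ge3\pi_0/4$, so it satisfies (4). Hence $\hat K\ge K$.

Conversely, (4) implies $\nu((u-3\Delta/8,u+3\Delta/8))>\pi_0/4$. At most $\pi_0/4$ of the mass of $\nu$ lies farther than $\Delta/8$ from all intercept values. Thus $|u-\alpha|<\Delta/2$ for some $\alpha$. Two points at least $\Delta$ apart cannot share this $\alpha$, so $\hat K\le K$. ∎

**Lemma A2.** *Under A1, if $J\ge1$, then with probability at least $1-2/p$,*

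$$\|\tilde\beta-\beta\|\le C\sqrt q\,(R+\sqrt{\log p})\,J^{-1/4}. \tag{5}$$

*Proof.* We have $E(yx_l)=\beta_l$ and $E(yx_l)^2\le CR$, so clipping causes a bias of at most $CRJ^{-1/4}$. By Hoeffding's inequality, each rescaled average is within $2J^{-1/4}\sqrt{\log p}$ of its mean, except with probability $2p^{-2}$.

Let $z$ be the largest coordinatewise error before thresholding. If an active coordinate is discarded, an inactive one is retained, and so the discarded coefficient has magnitude at most $2z$. Hence $\|\tilde\beta-\beta\|^2\le5qz^2$, and a union bound gives (5). ∎

Under A3, $M\ge\sqrt n$ and $J\ge M^{\delta/(1+\delta)}/4$, so the bound (5) is eventually at most $n^{-c}$. This proves the first assertion of Theorem 2. A3 also implies $q\to\infty$ and $\log\log n=o(\log p)$, so $m_*\to\infty$.

**Proof of Theorem 1(a).** The message length is $\log_2|\mathcal N|+O(\log n)\le(1+o(1))q\log_2p$, which is eventually at most $B$.

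Let $b^\circ\in\mathcal N$ be within distance 1 of $\beta$. Jensen's inequality gives $E\ell(b^\circ)\le(m-1)\log(2+A^2)$. Thus $\ell(b^\circ)\le C_1(m-1)$ with probability at least $3/4$, where $C_1=4\log(2+A^2)$.

If $\|b-\beta\|>D$, the density of $y-x^Tb$ is at most $1/(\sqrt{2\pi}D)$. Therefore $Ee^{-\ell(b)}\le(2/D)^{m-1}$. Markov's inequality and a union bound give

$$P(\|\hat b_j-\beta\|>D)\le\frac14+|\mathcal N|\Big(\frac{2e^{C_1}}D\Big)^{m-1}\le\frac14+e^{-(\epsilon_0-o(1))q\log p},$$

because $\log D=(\frac12+o(1))\log\log n$. The batches are independent. Hence, with probability tending to one, $\|\tilde\beta-\beta\|\le n^{-c}$ and $|\mathcal G|\ge M/8$.

On this event, condition on $\tilde\beta$ and all the $\hat b_j$. The $u_j$ are then independent, and

$$Ee^{\mathrm itu_j}=\varphi_\nu(t)e^{-t^2v_j^2/2},\qquad v_j=\|\hat b_j-\beta\|.$$

For $j\in\mathcal G$ we have $|w_j^2-v_j^2|\le(2D+3)n^{-c}\to0$. For fixed $t$, each summand of (3) has modulus at most $e^{t^2(D+1)^2/2}=n^{o(1)}$. By (2), the mean rounding error is at most $CR/n$. The conditional bias of (3) therefore tends to zero, and its conditional variance is at most $n^{o(1)}/M\to0$. Lemma A1 completes the proof. ∎

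**Proof of Theorems 2(a) and 3(b).** In both regimes the bound (5) tends to zero. In Theorem 3(b) it is $O(p^{3/2-7/4})$. Hence $\|\bar\beta-\beta\|\le\|\tilde\beta-\beta\|+\sqrt q/p\to0$ in probability.

Given $\bar\beta$, the unrounded residuals are independent with characteristic function $\varphi_\nu(t)\exp(-t^2\|\bar\beta-\beta\|^2/2)$. When $\|\bar\beta-\beta\|\le1$, their mean rounding error is $O(1/p)$. The conditional variance of $\hat\varphi(t)$ is at most $2/M$. Apply Lemma A1. ∎

**Proof of Theorem 2(b).** Run Protocol I with $\hat b_j=0$ and $D=\sqrt R$. Then $\|\hat b_j-\beta\|\le D$ always holds, and $D^2=o(\log n)$. The last paragraph of the proof of Theorem 1(a) applies unchanged. ∎

**Proof of Theorem 2(c).** Each main batch sends $[y]_n$ for one subject. For independent standard normal $Z,Z'$, define the real polynomial $P_l(y,v)=E(y+\mathrm i\sqrt vZ')^l$. Since $E(Z+\mathrm iZ')^j=0$ for $j\ge1$,

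$$EP_l(y,\|\beta\|^2)=\int u^l\,d\nu.$$

Every fixed moment of $|y|$ is at most $n^{o(1)}$. By (2), (5) and Chebyshev's inequality, the average of $P_l([y]_n,\|\tilde\beta\|^2)$ consistently estimates the $l$th moment of $\nu$.

The restricted class is weakly compact. On it, moments are weakly continuous and determine the law. Repeat the construction of Section 2.2 and the proof of Lemma A1 on this class, using the distance $\sum_l2^{-l}\min\{1,|a_l-a_l'|\}$ between moment sequences. ∎

### APPENDIX B | PROOFS OF THE LOWER BOUNDS

Write $\widehat f(t)=\int e^{\mathrm itu}f(u)\,du$.

**Proof of Proposition 1.** Choose $\gamma\in(1,1/\kappa)$ and $c_l\propto l^{-\gamma}$ with $\sum_lc_l=1$. Define the even entire function

$$\chi(z)=\frac{\sin2z}{\pi z}\prod_{l\ge1}\frac{\sin c_lz}{c_lz}.$$

On $|\operatorname{Im}z|\le1$, the $l$th factor has modulus at most $e^{c_l}\min\{1,(c_l|z|)^{-1}\}$. Counting the factors with $c_l|z|\ge2$ gives $|\chi(z)|\le C\exp(-c|z|^{1/\gamma})$. By Cauchy's estimate, the first three derivatives satisfy the same type of bound on the real line.

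The infinite product is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-1,1]$. Thus $\widehat\chi$ is the convolution of its law with $1_{[-2,2]}$. In particular, $0\le\widehat\chi\le1$, and $\widehat\chi=1$ on $[-1,1]$.

Put $\langle v\rangle=(1+v^2)^{1/2}$. Let $G$ be the density proportional to $\exp(-\langle v\rangle^\kappa)$, and let $\Gamma(v)=\langle v\rangle^{\kappa-1}G(v)$. Differentiation and the inequality $1/\gamma>\kappa$ give

$$|G''|+|\chi''|\le C\Gamma,\qquad |(\log\Gamma)'|\le1,\qquad |G'(v)|\ge c\min\{|v|,\Gamma(v)\}.$$

The third derivatives of $G$ and $\chi$ are bounded. For independent $\mu\sim\Pi$ and $Z\sim N(0,\sigma^2)$, and for $s\ge1$, define

$$H(v)=EG\Big(v-\frac\mu s\Big)+\frac{1-\omega}\omega E\Big[\chi\Big(v-\frac{\mu+Z}s\Big)-\chi\Big(v-\frac Zs\Big)\Big].$$

This function is even, integrates to one, and vanishes at infinity. The mean value theorem and $\Gamma(v-z)\le e^{|z|}\Gamma(v)$ give

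$$|H'-G'|\le C\Gamma/s,\qquad |H''-G''|\le C/s.$$

Since $H'(0)=G'(0)=0$, it follows that $|H'(v)-G'(v)|\le Cs^{-1}\min\{|v|,\Gamma(v)\}$. Fix $s$ so large that this is at most $|G'(v)|/2$. Then $H$ decreases on $(0,\infty)$, and integration from infinity gives $G/2\le H\le3G/2$.

Take $H_0(u)=H(u/s)/s$ and $H_1(u)=G(u/s)/s$. Then

$$\widehat f_1(t)-\widehat f_0(t)=(1-\omega)\{\varphi_\Pi(t)-1\}\,e^{-\sigma^2t^2/2}\,\{1-\widehat\chi(st)\}.$$

This function is integrable and vanishes for $|t|\le a=1/s$. ∎

From now on the pair $f_0,f_1$ is fixed. We use the following prior on $\beta$. Let $N=\lfloor p/q\rfloor$, and divide the first $qN$ coordinates into $q$ blocks of size $N$. Draw $S$ uniformly from $\{1,\ldots,N\}^q$. For a given $R_0\ge1$, let $\beta_S$ equal $\sqrt{R_0/q}$ at position $S_l$ of block $l$, and zero elsewhere. For an integer $1\le h\le q/2$, write $S=(U,V)$, where $U$ consists of the first $h$ entries.

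The first lemma says that a short message retains high-frequency information for few values of $U$.

**Lemma B1.** *Let $\xi=(\xi_{lj})$ be an $h\times N$ array of independent standard normal variables. For $u\in\{1,\ldots,N\}^h$, put $\xi_u=\sum_l\xi_{l,u_l}$. Let $T(\xi)$ take at most $2^B$ values, and for real $s$ define*

$$Z_u=\sum_\tau\big|E[1\{T=\tau\}e^{\mathrm is\xi_u}]\big|.$$

*For every integer $k\ge1$,*

$$\Big(N^{-h}\sum_uZ_u^{2k}\Big)^{1/(2k)}\le\Big\{2e^{-ks^2/2}+C\sqrt{\frac{h+kB}{hN}}\Big\}^{h/k}.$$

*Proof.* Take independent copies $\xi^{(1)},\ldots,\xi^{(k)}$ and set $\zeta_{lj}=\exp(\mathrm is\sum_{i=1}^k\xi_{lj}^{(i)})$. These variables are independent, have modulus one, and have mean $\theta=e^{-ks^2/2}$. Apply Hoeffding's inequality to the centered real and imaginary parts. For $r\ge2$ and complex $c_j$, it gives

$$\Big\|\sum_jc_j\zeta_{lj}\Big\|_{L^r}\le\Lambda\|c\|_2,\qquad\Lambda=\theta\sqrt N+C\sqrt r.$$

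If the functions $F_j$ depend only on the first $h-1$ rows, then conditioning and the triangle inequality in $L^{r/2}$ give

$$\Big\|\sum_jF_j\zeta_{hj}\Big\|_{L^r}\le\Lambda\Big(\sum_j\|F_j\|_{L^r}^2\Big)^{1/2}.$$

By induction,

$$\Big\|\sum_uc_u\prod_l\zeta_{l,u_l}\Big\|_{L^r}\le\Lambda^h\|c\|_2. \tag{6}$$

Let $p_\tau=P(T=\tau)$ and $a_{\tau u}=E[1\{T=\tau\}e^{\mathrm is\xi_u}]$. The event $\mathcal E_\tau$ that all $k$ copies produce $\tau$ has probability $p_\tau^k$, and

$$a_{\tau u}^k=E\Big[1_{\mathcal E_\tau}\prod_l\zeta_{l,u_l}\Big].$$

Duality in $\ell^2$, Hölder's inequality and (6) yield

$$\Big(\sum_u|a_{\tau u}|^{2k}\Big)^{1/2}\le p_\tau^{k(1-1/r)}\Lambda^h.$$

The triangle inequality in $\ell^{2k}$ and concavity now give

$$\Big(\sum_uZ_u^{2k}\Big)^{1/(2k)}\le\Lambda^{h/k}\sum_\tau p_\tau^{1-1/r}\le\Lambda^{h/k}2^{B/r}.$$

Choose $r=2+kB/h$, so that $2^{B/r}\le2^{h/k}$, and divide by $N^{h/(2k)}$. ∎

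The second lemma says that a small batch learns little about $U$.

**Lemma B2.** *Let $W=(X,\mathbf y)$ contain at most $m$ subjects generated with $\beta_S$, each with a prescribed residual density $f_0$ or $f_1$. Let $L$ be the density of the joint law of $(U,W)$ relative to the product of its marginals. If*

$$2^qR_0^{m/2}\le N^{q-2h}, \tag{7}$$

*then, under the joint law, $EL^{1/2}\le(Cq/h)^{m/4}$.*

*Proof.* Write $f(\cdot\mid\cdot)$ for conditional densities, so that $L=f(\mathbf y\mid X,U)/f(\mathbf y\mid X)$. Introduce the product Cauchy density

$$\rho(\mathbf y)=\prod_i\{\pi\sqrt{R_0}(1+y_i^2/R_0)\}^{-1}.$$

Since $E[\rho(\mathbf y)/f(\mathbf y\mid X)]\le1$, the Cauchy–Schwarz inequality gives

$$(EL^{1/2})^2\le E\frac{f(\mathbf y\mid X,U)}{\rho(\mathbf y)}
=E\prod_i\pi\sqrt{R_0}\Big(1+\frac{y_i^2}{R_0}\Big)f_{(i)}(y_i-x_i^T\beta'). \tag{8}$$

Here $f_{(i)}$ is the residual density of subject $i$, and $\beta'=\beta_{(U,V')}$ for an independent copy $V'$ of $V$.

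Condition on $U,V,V'$, which makes the factors independent. Suppose that $V$ and $V'$ differ in $j$ entries. For one subject, put

$$z_1=x^T(\beta_S-\beta'),\qquad z_2=x^T(\beta_S+\beta')/2.$$

These are independent because $\|\beta_S\|=\|\beta'\|$. Their variances are $2jR_0/q$ and at most $R_0$. We have $y-x^T\beta'=e+z_1$ and $y=e+z_1/2+z_2$, so $y^2\le(e+z_1)^2+e^2+2z_2^2$. Consequently,

$$E(1+y^2/R_0\mid e,z_1)\le(3+e^2)\{1+(e+z_1)^2\}.$$

The functions $(1+u^2)f_0(u)$ and $(1+u^2)f_1(u)$ are bounded and integrable. Integrating over $z_1$ and then $e$ bounds the mean of each factor in (8) by

$$C\min\{\sqrt{R_0},\sqrt{q/j}\},$$

where $q/0=\infty$. Finally, $j<h$ requires more than $q-2h$ agreements between $V$ and $V'$, which has probability at most $2^qN^{-(q-2h)}$. Hence (8) is at most

$$C^m\{(q/h)^{m/2}+2^qN^{-(q-2h)}R_0^{m/2}\}.$$

Apply (7) and enlarge $C$. ∎

**Lemma B3.** *For a one-round protocol, let $Q_j$ be the joint law of $S$, the protocol's randomness and all messages when the residual density is $f_j$. If (7) holds, then for every integer $k\ge2$,*

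$$\mathrm{TV}(Q_0,Q_1)\le Cn(R_0\eta^2)^{1/3},$$

*where*

$$\eta=\left[\Big(\frac{Cq}h\Big)^{m/4}\Big\{2\exp\Big(-\frac{ka^2R_0}{2q}\Big)+C\sqrt{\frac{h+kB}{hN}}\Big\}^h\right]^{1/k}. \tag{9}$$

*Proof.* Condition on the protocol's randomness. Change the residual densities from $f_0$ to $f_1$ one subject at a time. It suffices to bound each of the $n$ steps by $C(R_0\eta^2)^{1/3}$.

Let $(x,y)$ be the subject being changed, $W$ the rest of its batch, and $T(x,y,W)$ the message of that batch. Given $S$, the other batches are independent of this one and are unaffected by the step. Revealing $W$ and $y$ can only increase total variation. With $g=f_1-f_0$, the step therefore costs at most

$$\int E_{S,W}\sum_\tau\big|E_x[1\{T(x,y,W)=\tau\}\,g(y-x^T\beta_S)]\big|\,dy. \tag{10}$$

By Chebyshev's inequality under $f_0$ and $f_1$, the region $|y|>Y$ contributes at most $CR_0/Y^2$.

For fixed $y$, use Fourier inversion:

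$$g(y-x^T\beta_S)=\frac1{2\pi}\int_{|t|>a}\widehat g(t)\,e^{-\mathrm ity}e^{\mathrm itx^T\beta_S}\,dt.$$

Write $x=(\xi,x')$, where $\xi$ contains the first $h$ blocks. Given $x'$, the part of $x^T\beta_S$ that involves $V$ contributes a constant factor of modulus one. The integrand in (10) is thus at most

$$\frac1{2\pi}\int_{|t|>a}|\widehat g(t)|\,E_{x'}E_{U,W}Z_U\,dt.$$

Here $Z_u$ is the quantity in Lemma B1 for the map $\xi\mapsto T((\xi,x'),y,W)$, with $s=t\sqrt{R_0/q}$. In particular, $Z_u$ does not depend on $V$.

Fix $x',y,t$, and let $E_\otimes$ denote expectation under the product of the laws of $U$ and $W$. Hölder's inequality gives

$$E_{U,W}Z_U=E_\otimes(LZ_U)\le(E_\otimes Z_U^{2k})^{1/(2k)}\big(EL^{1/(2k-1)}\big)^{(2k-1)/(2k)}.$$

Since $k\ge2$, Jensen's inequality bounds the last factor by $(EL^{1/2})^{1/k}$. Lemma B1, applied for each $W$, and Lemma B2 show that $E_{U,W}Z_U\le\eta$.

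As $\widehat g$ is integrable, (10) is at most $C(Y\eta+R_0/Y^2)$. Take $Y=(R_0/\eta)^{1/3}$. ∎

For any test, including one that uses $S$, the sum of the error probabilities averaged over $S$ is at least $1-\mathrm{TV}(Q_0,Q_1)$. The same bound then holds for some value of $S$. It remains to choose $R_0$, $h$ and $k$.

**Proof of Theorem 1(b).** Take

$$R_0=\frac{66\log n}{\delta\epsilon_0a^2},\qquad h=\Big\lceil\frac{\epsilon_0q}4\Big\rceil,\qquad k=\Big\lceil\frac{2q\log N}{a^2R_0}\Big\rceil.$$

Eventually $1\le R_0\le R$, so every $\beta_S$ is allowed by A1. We have $q\to\infty$ and $\log N\sim\log p$. Condition (7) holds eventually, because

$$\log(2^qR_0^{m/2})\le(1-\epsilon_0+o(1))\,q\log p,$$

whereas $(q-2h)\log N=(1-\epsilon_0/2+o(1))\,q\log p$.

Since $\log p\le\log n=o(q\log p)$, we have $k\to\infty$ and $k=O(h)$. The expression in braces in (9) is therefore at most

$$2/N+C\sqrt{B/N}\le N^{-\delta/3}$$

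for large $p$. Also $m=o(q\log p)$, so $(Cq/h)^{m/4}=N^{o(h)}$. Thus, eventually,

$$\log\eta\le-\frac{\delta h\log N}{4k}\le-\frac{\delta\epsilon_0a^2R_0}{33}=-2\log n.$$

Lemma B3 gives $\mathrm{TV}(Q_0,Q_1)\le C(\log n/n)^{1/3}\to0$.

For the final assertion, take $\Pi$ uniform on $\{-\Delta/2,\Delta/2\}$, $\kappa=1/2$ and $\omega=\pi_0/8$. Choose $\sigma$ so that $P\{|N(0,\sigma^2)|>\Delta/8\}\le\pi_0/8$. Both models then satisfy A1 and A2 for large $A$, and a consistent $\hat K$ would distinguish them. ∎

**Proof of Theorem 3(a).** By enlarging $C$, we may assume $q\ge4$. Take $R_0=q$ and $h=\lfloor q/4\rfloor\ge q/8$. Fix $k\ge2$ with $2e^{-ka^2/2}\le1/4$.

Let $c$ be the constant in the theorem, to be chosen small. We have $N\ge1/(2c)$ and $hN\ge p/16$, so

$$\frac{h+kB}{hN}\le2c+16kc.$$

For small $c$, the expression in braces in (9) is at most $1/2$. Condition (7) also holds for small $c$, since

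$$2^qq^{m/2}\le2^qe^{cq/2}\le N^{q/2}\le N^{q-2h}.$$

Finally, $m\le cq$ gives

$$\eta\le\{(8C)^{m/4}2^{-q/8}\}^{1/k}\le2^{-q/(16k)}$$

for small $c$. Lemma B3 yields $\mathrm{TV}(Q_0,Q_1)\le Cnq^{1/3}2^{-q/(24k)}$. This is at most $Cne^{-cq}$ after decreasing $c$ and enlarging $C$. ∎
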